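# How Many Times Can Information Transfer Change Sign?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling a source dataset with a target dataset lowers the variance of least squares and raises its bias. Yang et al. showed that, without covariate shift and with enough target data, the net effect changes sign at most once as the source sample grows. We ask how many sign changes covariate shift can produce when the sample sizes are proportional to the dimension.

There is no bound, even for one fixed, well-conditioned pair of covariance matrices. Whenever the target has at least seven samples per dimension, we construct a *neutral source*, whose bias cancels its variance reduction exactly at every sample size. Its covariate shift matrix has condition number below 6. Changing only its regression vector yields risk curves of arbitrary shape, up to scaling.

We also show why two standard simplifications miss this behavior. In the random-effect model, the largest number of sign changes has the order of the condition number. When sample covariances are replaced by their means, we determine that number exactly from zeros of Jacobi polynomials.

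## 1 Introduction

Suppose that a learner has $n_2$ samples from a target task and keeps adding samples from a source task. If the added data have started to hurt, can more of them help again? How often can this happen?

Yang, Zhang, Wu, Ré and Su (2021) studied the dependence on the source sample size $n_1$ in $p$-dimensional linear regression. For equal covariances and $n_2\ge 3p$, their Proposition 3.6 gives three regimes: transfer is always positive, always negative, or positive up to one threshold and negative afterwards. Their simulations show the same regimes under covariate shift. This picture motivates their progressive training procedure, which adds source data until performance drops. We determine how far the picture can fail.

### 1.1 Setup and a motivating example

For $i=1,2$, let $Y^{(i)}=X^{(i)}\beta^{(i)}+\varepsilon^{(i)}$. The $n_i$ rows of $X^{(i)}$ are $N(0,\Sigma^{(i)})$, the noise entries are $N(0,\sigma^2)$, and all of these are independent. We study hard parameter sharing (HPS) with equal output heads:
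$$\hat\beta^{\rm HPS}=\arg\min_\beta\ \|X^{(1)}\beta-Y^{(1)}\|^2+\|X^{(2)}\beta-Y^{(2)}\|^2 .$$
This is the estimator behind the three regimes, and it is the definition of HPS in Yang et al. (2025). The excess risk is $L(\hat\beta)=\|(\Sigma^{(2)})^{1/2}(\hat\beta-\beta^{(2)})\|^2$. The covariate shift and the model shift are
$$M=(\Sigma^{(1)})^{1/2}(\Sigma^{(2)})^{-1/2},\qquad \xi=(\Sigma^{(2)})^{1/2}(\beta^{(1)}-\beta^{(2)}).$$

Let $n_i/p\to\rho_i$ with $\rho_2>1$, and let $\hat\beta^{\rm OLS}$ be least squares on the target data alone. The *transfer curve* is
$$\Delta(\rho_1)=\lim_{p\to\infty}\frac{L(\hat\beta^{\rm HPS})}{L(\hat\beta^{\rm OLS})}-1,\qquad 0<\rho_1<\infty .$$
Transfer is positive where $\Delta<0$. A *transition* is a sign change of $\Delta$. The source is *neutral* if $\Delta\equiv0$.

As an example, take $n_2=3p$, $\Sigma^{(1)}=4\Sigma^{(2)}$ and $\|\xi\|^2=4\sigma^2/5$. Lemma 2.2 below gives transitions at $\rho_1\approx0.22$ and $\rho_1\approx1.48$. Transfer is negative, then positive, then negative again.

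### 1.2 Summary of results

Let $\kappa$ be an upper bound on the condition number of $M$.

- **Neutral sources exist.** For every $\rho_2\ge7$, there is an explicit neutral source with $\kappa<6$ (Theorem 3.1).
- **Every shape occurs.** With its covariances fixed, varying $\beta^{(1)}$ produces any ordering of the risks at any finite list of sample sizes (Theorem 3.2). Conversely, a curve with many transitions must be exponentially close to neutral (Proposition 3.3).
- **Random effects limit the count.** For an isotropic model shift, there are at most $C\kappa$ transitions, and at least $\pi\kappa/2-5$ are possible (Theorem 4.1).
- **Neutrality is a high-dimensional effect.** In the large-sample approximation, $m$ transitions are possible exactly when $\kappa^2$ exceeds an explicit threshold. For $m=2,3,4,5$, the thresholds are $2,\ 3,\ 3+\sqrt3,\ 4+\sqrt6$ (Theorem 5.1).

### 1.3 Related work

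**Risk of pooled estimators.** The closest work is Yang et al. (2021, 2025). Song et al. (2026) obtain transfer thresholds for the pooled minimum-norm interpolator, treating the two shifts separately. Dohmatob et al. (2024) derive risk formulas for mixtures of real and synthetic data with commuting covariances. Our risk formula is of the same kind and follows quickly from Benaych-Georges and Couillet (2016). Our contribution concerns the curves that it can produce. We know of no earlier construction of a neutral source.

**Shapes of risk curves.** De Silva et al. (2023) show that target error can be non-monotone in the amount of out-of-distribution data. Chen et al. (2021) design multiple descents in the number of features by choosing the law of each new feature. Moisescu-Pareja and Dohmatob (2026) obtain many peaks in random-feature models from separated covariance scales. Theorem 3.2 needs neither scale separation nor an interpolation threshold.

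**Techniques.** Bounding a count by the zeros of an analytic function is a standard device; see Polyanskiy and Wu (2020) for mixtures. Section 5 uses Markov–Krein quadrature (Karlin and Studden, 1966) and Stieltjes' electrostatic description of Jacobi zeros (Szegő, 1975).

### 1.4 Organization

Section 2 gives the risk formula. Section 3 treats general model shifts, Section 4 the random-effect model, and Section 5 the large-sample approximation. Section 6 lists open questions. The appendix proves the risk formula.

## 2 Preliminaries

### 2.1 Data model

Put $b=\rho_2-1>0$. Let $(y_k,v_k)$ be the eigenvalues and orthonormal eigenvectors of $(M^\top M)^{-1}$.

**Assumption 2.1.** The noise level $\sigma>0$ is fixed. All $y_k$ lie in a fixed interval $I=[y_-,y_+]\subset(0,\infty)$, and we write $\kappa^2=y_+/y_-$. The following weak limits of finite measures exist:
$$\frac1p\sum_k\delta_{y_k}\to\nu,\qquad \frac b{\sigma^2}\sum_k\langle\xi,v_k\rangle^2\delta_{y_k}\to\eta .$$

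Every probability measure $\nu$ and finite positive measure $\eta$ on $I$ arise in this way. Take $\Sigma^{(2)}=\mathrm{Id}$ and choose eigenvalues $y_k$ that have limit law $\nu$ and become dense in $I$. Each $\eta$ is then obtained by choosing $\xi$ alone.

### 2.2 Bias and variance

For $x>0$, define
$$h(x)=\int\frac{x}{x+y}\,d\nu(y),\quad g(x)=\int\frac{x}{x+y}\,d\eta(y),\quad \alpha=b+h,\quad r=x\alpha+h .$$
Since $r'=\alpha+(1+x)h'>0$, the function $r$ is an increasing bijection of $(0,\infty)$.

**Lemma 2.2 (Transfer curve).** *Under Assumption 2.1, the limit defining $\Delta$ exists in probability, and*
$$\Delta(r(x))=\frac{\rho_2\,G(x)}{\alpha(x)r'(x)},\qquad G=(\alpha+h')g-x\alpha g'-hr'. \tag{2.1}$$

The terms containing $g$ come from the bias, and $hr'$ comes from the variance reduction. Equivalently,
$$G(x)=\int K(x,y)\,d\eta(y)-hr',\qquad K=\alpha s^2+h's,\qquad s=\frac x{x+y}. \tag{2.2}$$
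Transitions are therefore the sign changes of $G$ on $(0,\infty)$.

### 2.3 Splitting a multiple zero

**Lemma 2.3.** *Let $f(\vartheta,x)$ be real analytic near $(\vartheta_0,0)$, with $f(\vartheta_0,\cdot)\not\equiv0$. Suppose that its first $m$ Taylor coefficients in $x$ vanish at $\vartheta_0$ and have linearly independent differentials in $\vartheta$. Then there are $\vartheta$ arbitrarily close to $\vartheta_0$ for which $f(\vartheta,\cdot)$ changes sign at least $m$ times on $x>0$.*

*Proof.* Use these coefficients as part of a local coordinate system. Pick a small $x_0>0$ with $f(\vartheta_0,x_0)\ne0$. Give the coefficient of $x^{m-1}$ the opposite sign, keeping it small enough to preserve the sign at $x_0$. The opposite sign then occurs at some $x_1\in(0,x_0)$. Repeat with $x^{m-2},\dots,x^0$, preserving all earlier signs. ∎

We apply the lemma to measures with $N$ distinct atoms of positive weight. By Hermite interpolation, their moments of orders $0,\dots,2N-1$ have independent differentials in the locations and weights. With one further atom of fixed location and variable weight, this holds through order $2N$.

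## 3 General covariate and model shifts

### 3.1 A neutral source

For a given $\nu$, the condition $G=0$ is a linear differential equation for $g$. The difficulty is that its solution must come from a *positive* measure supported away from $0$ and $\infty$.

**Theorem 3.1 (Neutral source).** *Let $\rho_2\ge7$. There are an interval $I$ with $\kappa<6$ and probability measures $\nu_0,\eta_0$ on $I$, with densities positive in its interior, such that*
$$\Delta(\rho_1)=0\qquad\text{for every }\rho_1>0 .$$

*Proof.* **Step 1: an algebraic solution.** Let $a\in(0,1)$ be the unique solution of
$$b=\frac12\Big(\frac a{1-a}+\frac{3a}{3-a}\Big),$$
and put $k=a/(2-a)$. Define
$$\phi(h)=\frac{2h}{(1+kh)^2}\Big(\frac1{1-a}+\frac{2kh}{2-a}+\frac{k^2h^2}{3-a}\Big)=\frac{2h^a}{(1+kh)^2}\int_0^h v^{-a}(1+kv)^2\,dv .$$
The first form gives $\phi(1)=b+2$. The second gives
$$\phi'(h)-2=\frac{a(1-h)}{h(1+kh)}\,\phi(h). \tag{3.1}$$
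Define $h(x)$, with $h(0)=0$, and $g(x)$ by
$$x=\frac{h(1+kh)}{a(1-h)(b+h)},\qquad g=h+x\big(b+2h-\phi(h)\big). \tag{3.2}$$
Substituting this $g$ into (2.1) yields
$$G=xh'\big[x\alpha(\phi'(h)-2)-\phi(h)\big],$$
which vanishes by (3.1) and (3.2). It remains to represent $h$ and $g$ by positive measures.

**Step 2: analytic continuation.** Put $t=1-a$. The condition $b\ge6$ is equivalent to
$$1-11t-8t^2\ge0, \tag{3.3}$$
so $t<1/11$. Set
$$\Pi=t(1+t)(2+t),\quad q=1-2t-6t^2+t^3,\quad P=1+k,\quad Q=bk-1=q/\Pi .$$
Then $q>0.76$ and $\Pi<0.21$, so $Q>3$. In the variable $z=1+kh$,
$$x=\frac{z(z-1)}{(2-a)(P-z)(z+Q)} .$$
The critical points solve $\gamma z^2-2z+1=0$, where $\gamma=(Q-k)/(PQ)\in(0,1/P)$. They are real and are the ends of a diameter of the disc
$$\mathcal D=\{z:\gamma|z|^2-2\operatorname{Re}z+1<0\}.$$
This disc contains $[1,P]$, and its closure does not contain $0$.

After real Möbius changes of both variables, $x(z)$ becomes the squaring map and $\mathcal D$ becomes the right half-plane. Thus $x$ maps $\mathcal D$ conformally onto the complement of a closed arc of $\mathbb R\cup\{\infty\}$. It maps $[1,P]$ increasingly onto $[0,\infty]$. Hence the arc is $-I$ for a compact interval $I\subset(0,\infty)$, and the upper half of $\mathcal D$ maps to the upper half-plane.

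**Step 3: positivity.** Put $e=t(1+t)$. Expanding (3.2) in $z$ gives, for real constants $c_1,c_2$,
$$k\,\frac hx=c_1-(2-a)z+\frac{2Q}z,\qquad \Pi k\,\frac gx=c_2-e^2z+\frac{2q-4a}{z}+\frac4{z^2}.$$
So $h/x$ and $g/x$ are bounded and analytic off $-I$, and continuous up to each side of this cut. Both vanish at $x=\infty$, since $h=1$ there and $\phi(1)=b+2$. By Cauchy's formula, any such function $f$ that is real on $(0,\infty)$ satisfies
$$f(x)=\int_I\frac{-\operatorname{Im}f(-y+i0)}{\pi\,(x+y)}\,dy .$$

On the upper half of $\partial\mathcal D$, write $u=2/|z|^2$ and use $2\operatorname{Re}z=1+\gamma|z|^2$. We obtain
$$-k\operatorname{Im}\frac hx=(2-a+Qu)\operatorname{Im}z,\qquad -\Pi k\operatorname{Im}\frac gx=\big[(u-e)^2+Eu\big]\operatorname{Im}z, \tag{3.4}$$
where $E=q-2a+2\gamma+2e$. Since $2\gamma=2-a-a/Q$,
$$E=\frac{t(1-t)}q\Big[(1-11t-8t^2)+t(1-9t)+t^3(9-t)\Big].$$
This is positive by (3.3). Both densities are therefore positive inside $I$, and they define $\nu_0$ and $\eta_0$. Their masses are one because $h(\infty)=1$ and $0=G(\infty)=\rho_2(\eta_0(I)-1)$.

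**Step 4: the condition number.** At $x=-y+i0$ we have $-k\operatorname{Im}(h/x)=(\operatorname{Im}z)/y$. Thus (3.4) gives $1/y=2-a+Qu$. On $\partial\mathcal D$, the quantity $1/|z|$ ranges over $[1-w,1+w]$, where $w>0$ and $w^2=1-\gamma=a(1+1/Q)/2$. Therefore
$$1/y_\mp=2-a+2Q(1\pm w)^2 .$$
From $w\le(1+\frac1{2Q})/\sqrt2$ we get $7w-5\le7/(2\sqrt2\,Q)$. Also $0<7-5w<7$. It follows that
$$\frac1{y_-}-\frac{36}{y_+}=2Q(7w-5)(7-5w)-35(2-a)\le\frac{49}{\sqrt2}-35<0 .$$
Hence $\kappa<6$. ∎

For $n_2=7p$, the eigenvalues of $M^\top M$ fill approximately $[1.57,\,26.1]$, so $\kappa\approx4.07$.

### 3.2 Curves of arbitrary shape

**Theorem 3.2 (Every shape occurs).** *Fix $\rho_2\ge7$, $\sigma>0$, and covariances realizing $\nu_0$. Let $f$ be continuous on a compact interval $J\subset(0,\infty)$, and let $\varepsilon>0$. For every sufficiently small $t>0$, there is a model shift whose transfer curve satisfies*
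$$\sup_J|\Delta/t-f|<\varepsilon .$$

In particular, prescribe finitely many ratios $n_1/p$, and any strict ordering of the corresponding HPS risks and the OLS risk. Some choice of $\beta^{(1)}$ produces that ordering with probability tending to one. The numbers of transitions and of local minima are both unbounded, although the covariances, $n_2/p$ and $\sigma$ stay fixed.

*Proof.* For $\chi\in C(I)$ and small $t$, the measure $\eta=(1+t\chi)\eta_0$ is positive. By neutrality and (2.2),
$$G(x)=t\int K(x,y)\chi(y)\,d\eta_0(y).$$
It suffices to show that these integrals are dense in $C(J')$, where $J'=r^{-1}(J)$.

Let a signed measure $\tau$ on $J'$ annihilate all of them. Then $\int K(x,y)\,d\tau(x)=0$ for $y\in I$, and by analyticity for all $y>0$. Write $\mathcal T\psi=(\alpha+h')\psi-x\alpha\psi'$, so that $K=\mathcal T[x/(x+y)]$. Expanding in $1/y$ gives $\int\mathcal T[x^j]\,d\tau=0$ for every $j\ge1$.

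Polynomials without constant term are dense in $C^1(J')$. Since $x\alpha>0$, the first-order operator $\mathcal T$ maps $C^1(J')$ onto $C(J')$. Thus $\tau=0$, and the Hahn–Banach theorem gives density. ∎

The small factor $t$ cannot be avoided. The next result also shows that neutrality is the only cause of unboundedly many transitions on a fixed spectral interval.

**Proposition 3.3 (Many transitions force near-neutrality).** *Fix any $\rho_2>1$ and $I$.*

*i) There are $C,c>0$, depending only on $\rho_2$ and $I$, such that every transfer curve with $m\ge1$ zeros satisfies $\sup|\Delta|\le Ce^{-cm}$.*

*ii) If a source is neutral, then $\eta(I)=1$, $\kappa^2\ge2\rho_2/(\rho_2-1)$, and both $\nu$ and $\eta$ are supported in $(0,1]$.*

*Proof.* i) Uniformly in $x>0$, we have $s\ge h/\kappa^2$, $bh+h'\ge c$ and $r'\le C$. By (2.2), a single zero forces $\eta(I)\le C$.

Then $G$ is analytic and bounded by a constant outside the disc with diameter $[-2y_+,-y_-/2]$, including at $\infty$. This domain is Möbius equivalent to the unit disc and contains $[0,\infty]$ as a compact subset. Dividing out one Blaschke factor for each zero gives $|G|\le Ce^{-cm}$ on $[0,\infty]$. Finally, $\alpha r'\ge b^2$.

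ii) Put $x=-1/u$ and $D=u\,d/du$. Then $h$ and $g$ are power series in $u$ whose coefficients are the moments of $\nu$ and $\eta$. The identity $G=0$ becomes
$$\alpha(g+Dg)+ug\,Dh+(1-u)h\,Dh=h\alpha . \tag{3.5}$$
Its first two coefficients give $\eta(I)=1$ and $2\rho_2\int y\,d\eta=b\int y\,d\nu$. This proves the bound on $\kappa$.

Suppose that the largest point $Y$ of the two supports exceeds $1$. Then $H=h+g$ has radius of convergence $1/Y<1$. On $(0,1/Y)$, equation (3.5) gives $Dh\le\alpha/(1-u)$ and $Dg\le h$. So $H$ stays bounded as $u\uparrow1/Y$.

Dividing (3.5) by $1-u$ shows that $DH$ is dominated coefficientwise by $\rho_2H^2/(1-u)$. Fix $u_0\in(0,1/Y)$, and let $\bar H$ solve $D\bar H=\rho_2\bar H^2/(1-u)$ with $\bar H(u_0)=H(u_0)$. Induction gives $D^nH(u_0)\le D^n\bar H(u_0)$ for all $n$. Hence $\sum_nt^nD^nH(u_0)/n!$ converges for some $t>0$ independent of $u_0$. All terms are nonnegative, so this sum equals the power series of $H$ at $u_0\exp(t)$. For $u_0$ close to $1/Y$, this contradicts the radius of convergence. ∎

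Thus a neutral source must have at least as much variance as the target in all but $o(p)$ eigendirections. By part i) and weak compactness, if $\nu$ gives positive mass to $(1,\infty)$, the number of transitions is bounded uniformly over all model shifts.

**Illustrative examples.** Transitions can have large amplitude when the spectrum is wider. Take $\nu=\delta_1$ and $\eta=\theta\delta_{1/\kappa^2}$, so that the source has extra variance only along the model shift. Then $G'(0)=\theta\kappa^2-\rho_2$ and $\Delta(\infty)=\theta-1$. For $\rho_2/\kappa^2<\theta<1$, progressive training with small batches stops at once. Continuing would have reduced the risk by a factor approaching $1/\theta$, which can be close to $\kappa^2/\rho_2$.

For many large transitions, put $\nu$-mass $1/m$ at each of $T^2,T^4,\dots,T^{2m}$. Put $\eta$-mass $1/(2m)$ at $T$ and $1/m$ at each of $T^3,T^5,\dots,T^{2m-1}$. At $x=T^{i+1/2}$, equation (2.1) gives $\Delta=\rho_2(g-h)/\alpha+o(1)$ as $T\to\infty$. For $i=1,\dots,2m$, these values alternate in sign and have magnitude at least $1/(2m)-o(1)$. This example works for every $\rho_2>1$.

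## 4 The random-effect model

In the random-effect model of Yang et al. (2021, Section 3.3), $\Sigma^{(2)}=\mathrm{Id}$ and $\xi\sim N(0,2\mu^2\mathrm{Id}/p)$. Then $\eta=\theta\nu$ with $\theta=2b\mu^2/\sigma^2$, and
$$G=(\theta-1)h(\alpha+h')-xh'(\theta\alpha+h). \tag{4.1}$$
For $\theta\le1$, transfer is positive at every sample size. So the first of the three regimes survives every covariate shift.

**Theorem 4.1 (Transitions under random effects).** *In this model, the following hold.*

*i) The transfer curve has at most $C\kappa$ zeros, where $C$ is an absolute constant. In particular, no source is neutral.*

*ii) For every $\kappa>1$ and all sufficiently large $\rho_2$, some $\mu$ and some covariate shift with condition number at most $\kappa$ give at least $\pi\kappa/2-5$ transitions.*

*Proof.* i) Assume $\theta>1$. On the disc $|\omega-1|<1$, set
$$\zeta=1-\omega^2,\qquad x=-y_-+y_+\omega^2/\zeta .$$
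For $y\in I$ and $t=(y-y_-)/y_+\in[0,1]$, define
$$d_y=(x+y)\zeta/y_+=t+(1-t)\omega^2 .$$
Write $\omega=|\omega|\exp(i\varphi)$, so that $\cos\varphi>|\omega|/2$. Taking the real part of $d_y\exp(-i\varphi)$ gives
$$|d_y|\ge\big(t+(1-t)|\omega|^2\big)\cos\varphi\ge|\omega|^3/8 .$$

Let $\bar y=\int y\,d\nu$, $U=x\zeta/y_+$ and $V=\bar y^{-1}\int y\,d_y^{-2}\,d\nu$. Then $|U|\le7$, and
$$h=U\int d_y^{-1}\,d\nu,\qquad xh'=\frac{\bar y}{y_+}\zeta UV,\qquad h'=\frac{\bar y}{y_+^2}\zeta^2V .$$
Hence $\omega^9G=a_0B_0+a_1\zeta B_1+a_2\zeta^2B_2$ for real constants $a_i$ with $a_0\ne0$, where
$$B_0=\omega^9\frac{h\alpha}{\rho_2},\qquad B_1=\omega^9UV\frac{\theta\alpha+h}{\theta\rho_2+1},\qquad B_2=\omega^9hV .$$
Each $B_i$ is analytic in the disc, is bounded by an absolute constant, and equals $1$ at $\omega=1$.

Rescale so that $\max|a_i|=1$. The first three Taylor coefficients of $\omega^9G$ at $1$ are a triangular linear function of $(a_0,a_1,a_2)$, with diagonal $1,-2,4$ and bounded entries. So one of them is bounded away from zero. By Cauchy's estimate, $|\omega^9G|\ge c$ at some point with $|\omega-1|=1/2$, for an absolute $c>0$. Blaschke factorization now gives $\sum_j(1-|\omega_j-1|)\le C$ over the zeros.

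A zero $x>0$ corresponds to a real $\omega\in((1+\kappa^2)^{-1/2},1)$. There are therefore at most $C\sqrt{1+\kappa^2}$ such zeros.

ii) Fix $\nu$ with transform $h$, and use as the spectrum its image under $y\mapsto y/b$. By (4.1), as $b\to\infty$,
$$G(x/b)/b\to F(x):=(\theta-1)h(1+h')-\theta xh' .$$
It suffices to produce sign changes of $F$. We may allow $\nu$ any mass $T>0$, since replacing $h(x)$ by $h(Tx)/T$ replaces $F(x)$ by $F(Tx)/T$.

For $\theta=2$, the function $h_*=(\sqrt{1+4x}-1)/2$ solves $F=0$. It equals $\int x(1+\lambda x)^{-1}\,d\mathrm{MP}(\lambda)$, where MP is the Marchenko–Pastur law on $[0,4]$. Replace MP by its $N$-point Gauss rule, whose nodes are
$$\lambda_j=4\sin^2\frac{(2j-1)\pi}{4N+2},\qquad j=1,\dots,N .$$
The resulting $h=\sum_{j\ge1}c_jx^j$ comes from a positive measure on the points $1/\lambda_j$. It agrees with $h_*$ through order $2N$. Thus $c_1=1$, $c_2=-1$, and the Taylor coefficients $F_1,\dots,F_{2N}$ vanish. Also $F\not\equiv0$, since $F(\infty)>0$.

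By Section 2.3, we may use $(\theta,c_1,\dots,c_{2N})$ as local parameters. The coefficient $F_j$ depends only on $\theta,c_1,\dots,c_j$, and
$$F_1=c_1\big((\theta-1)c_1-1\big),\qquad F_2=c_2\big((\theta-1)(1+3c_1)-2\theta\big).$$
At our base point,
$$\det\frac{\partial(F_1,F_2)}{\partial(\theta,c_1)}=-1,\qquad \frac{\partial F_j}{\partial c_j}=2-j\quad(j\ge3).$$
Lemma 2.3, applied to $F/x$, gives $2N$ sign changes after an arbitrarily small perturbation.

The condition number stays below $1/\sin(\pi/(4N+2))$. Take the largest $N$ for which this bound is at most $\kappa$. Then
$$2N\ge\frac{\pi}{2\arcsin(1/\kappa)}-3\ge\frac\pi2(\kappa-1)-3>\frac{\pi\kappa}2-5 .$$
If $N=0$, the claim is trivial. ∎

## 5 The large-sample approximation

Let $\rho_2\to\infty$ with $\nu$, $\eta$ and $x=\rho_1/\rho_2$ fixed. The transfer curve tends to
$$\Delta_\infty(x)=\int\Big(\frac x{x+y}\Big)^2d\eta(y)-\int\frac x{x+y}\,d\nu(y).$$
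Up to the normalization of $\eta$, this is the curve obtained by replacing each $(X^{(i)})^\top X^{(i)}$ by $n_i\Sigma^{(i)}$. It is negative near $x=0$, so it is never neutral. Its largest number of transitions can be found exactly.

Write $m=2N+\epsilon\ge2$ with $\epsilon\in\{0,1\}$. Let $t_1^*<\dots<t_N^*$ be the zeros of the degree-$N$ orthogonal polynomial for the weight $(1-y)^\epsilon$ on $[0,1]$. Put $\ell_m=t_1^*$.

**Theorem 5.1 (Exact count).** *There are $\nu,\eta$ on $I$ for which $\Delta_\infty$ has at least $m$ sign changes if and only if $\kappa^2>1/\ell_m$.*

The classical asymptotics $\ell_m\sim j_0^2/m^2$ (Szegő, 1975, Theorem 8.1.2) show that the largest count is $(j_0+o(1))\kappa$. Here $j_0\approx2.405$ is the first positive zero of the Bessel function $J_0$.

*Proof.* Rescale so that $I=[\kappa^{-2},1]$. We have
$$\frac{\Delta_\infty(x)}{x^2}=\int\frac{d\eta(y)}{(x+y)^2}-\int\Big(\frac1y\int_0^y\frac{dt}{(x+t)^2}\Big)d\nu(y). \tag{5.1}$$

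**Sufficiency.** Take $\nu=\delta_1$. Let $\eta$ be the Gauss rule for Lebesgue measure on $[0,1]$ if $\epsilon=0$, and the Gauss–Radau rule with a node at $1$ if $\epsilon=1$. Its interior nodes are the $t_k^*$, which lie in the interior of $I$. For large $x$,
$$\Delta_\infty(x)=\sum_{j\ge0}(j+1)(-x)^{-j}\Big(\int y^j\,d\eta-\frac1{j+1}\Big).$$
The first $m$ coefficients vanish. Lemma 2.3, in the variable $1/x$, gives $m$ sign changes.

**Necessity.** Let $x_1,\dots,x_m>0$ be distinct zeros, and let $\mathcal U$ be the span of the functions $y\mapsto(x_j+y)^{-2}$. A nonzero element of $\mathcal U$ is the Laplace transform of a function $u\sum_jc_j\exp(-x_ju)$, which has at most $m-1$ sign changes. It therefore has at most $m-1$ zeros on $[0,1]$, counted with multiplicity.

For such a Chebyshev system, Lebesgue measure on $[0,1]$ has a quadrature rule with positive weights that is exact on $\mathcal U$. Its nodes are $0<t_1<\dots<t_N<1$, together with $1$ if $\epsilon=1$. This is a principal representation (Karlin and Studden, 1966, Chapter II). We show that $\kappa^{-2}\le t_1<\ell_m$.

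Suppose first that $t_1<\kappa^{-2}$. Choose a nonzero $f\in\mathcal U$ that vanishes at $t_1$, doubly at $t_2,\dots,t_N$, and at $1$ if $\epsilon=1$. These are all its zeros. We may therefore take $f>0$ on $[0,t_1)$ and $f\le0$ on $[t_1,1]$. Exactness gives $\int_0^1f=0$, so $\int_0^yf>0$ for $0<y<1$. By (5.1),
$$0\ge\int f\,d\eta=\int\Big(\frac1y\int_0^yf\Big)d\nu(y)\ge0 .$$
Thus $\nu=\delta_1$, and $\eta$ is supported on the nodes other than $t_1$. By (5.1) again, $\eta$ agrees with the quadrature rule on $\mathcal U$. Since $\mathcal U$ interpolates arbitrary values at the nodes, the two measures coincide. This contradicts the positive weight at $t_1$.

Next, let $w_t$ denote the quadrature weights. Counting degrees gives
$$\sum_{\text{nodes }t}\frac{w_t}{(x+t)^2}-\frac1{x(x+1)}=\frac{c\prod_{j}(x-x_j)}{x(x+1)^{1+\epsilon}\prod_{k}(x+t_k)^2},\qquad c\ne0 .$$
The residue of the left side at $-t_k$ is zero. On the right side, this says
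$$\frac1{t_k}-\frac{1+\epsilon}{1-t_k}+\sum_{l\ne k}\frac2{t_k-t_l}=\sum_j\frac1{t_k+x_j}>0 . \tag{5.2}$$
By the Jacobi differential equation, the left side of (5.2) vanishes when every $t_l$ is replaced by $t_l^*$. Choose $k$ to maximize $t_k-t_k^*$. If this maximum were nonnegative, each term on the left of (5.2) would be at most its starred counterpart, a contradiction. Hence $t_1<\ell_m$. ∎

## 6 Conclusions

Under both covariate and model shifts, a bounded condition number does not limit how often transfer changes sign. The cause is the existence of neutral sources, which neither the random-effect model nor the large-sample approximation admits.

Our results assume Gaussian data and equal output heads. We do not claim that the constants $7$ and $6$ in Theorem 3.1 are optimal, and we do not know whether neutral sources exist when $n_2/p$ is close to one. The best constant in Theorem 4.1, and its sharp form at a fixed $\rho_2$, also remain open.

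## Appendix: Proof of Lemma 2.2

We use Propositions 3 and 5 of Benaych-Georges and Couillet (2016). Let $W$ have independent columns, of which $n_i$ have law $N(0,C_i/p)$. Here $C_1,C_2$ are positive semidefinite with bounded norms. For fixed $u>0$, the normalized trace and the bounded deterministic bilinear forms of $(WW^\top+u)^{-1}-R$ tend to zero in probability, where $\alpha_1,\alpha_2>0$ and $R$ satisfy
$$R=(\alpha_1C_1+\alpha_2C_2+u)^{-1},\qquad \alpha_i\big(1+p^{-1}\operatorname{Tr}C_iR\big)=n_i/p .$$

Change coordinates so that $\Sigma^{(2)}=\mathrm{Id}$ and $\Sigma^{(1)}=\Lambda=M^\top M$. Put $S_i=(X^{(i)})^\top X^{(i)}$ and $S=S_1+S_2$. Since $\rho_2>1$, we have $\|S^{-1}\|=O(1/p)$ with probability tending to one. Given the designs, the estimation error is Gaussian with mean $S^{-1}S_1\xi$ and covariance $\sigma^2S^{-1}$. Hence
$$L(\hat\beta^{\rm HPS})=\|S^{-1}S_1\xi\|^2+\sigma^2\operatorname{Tr}S^{-1}+o_{\mathbb P}(1).$$

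To find the bias, define
$$V_p(u)=\min_w\ p^{-1}\big(\|X^{(1)}(w-\xi)\|^2+\|X^{(2)}w\|^2\big)+u\|w\|^2 .$$
Then $V_p'(0)=\|S^{-1}S_1\xi\|^2$. With probability tending to one, $|V_p''|$ is bounded by a constant on $u\ge0$.

Append the coordinate $\langle X^{(1)}_j,\xi\rangle$ to each source sample and the coordinate $0$ to each target sample. Let $W$ have these vectors, divided by $\sqrt p$, as its columns. By the Schur complement formula, the last diagonal entry of $(WW^\top+u)^{-1}$ is $1/(V_p(u)+u)$. The cited result in dimension $p+1$ gives, with $v=\alpha_2+u$,
$$V_p(u)=\min_w\big[\alpha_1(w-\xi)^\top\Lambda(w-\xi)+v\|w\|^2\big]+o_{\mathbb P}(1).$$

The extra coordinate changes the covariances by bounded matrices of rank at most two. So every limit point of $(x,v)=(\alpha_1/v,v)$ has $x>0$, $v>u$, and satisfies
$$xv+h(x)=\rho_1,\qquad (1-u/v)\big(v+1-h(x)\big)=\rho_2 . \tag{A.1}$$
The solution is unique. Indeed, the first equation makes $v$ decreasing in $x$, and the left side of the second is then strictly decreasing. Evaluating the minimum gives $V_p(u)\to(\sigma^2/b)\,v\,g(x)$.

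At $u=0$, the system has the solution $v=\alpha(x)$, $r(x)=\rho_1$, and its Jacobian determinant is $\pm r'(x)\ne0$. Implicit differentiation in $u$ at zero gives
$$\dot x=-\frac{\rho_2x}{\alpha r'},\qquad \dot v=\frac{\rho_2(\alpha+h')}{\alpha r'} .$$
The bound on $V_p''$ lets us exchange the limit and the derivative. The bias therefore tends to
$$\frac{\sigma^2}b\cdot\frac{\rho_2\big[(\alpha+h')g-x\alpha g'\big]}{\alpha r'} .$$

The cited result in dimension $p$ gives $\operatorname{Tr}(S+pu)^{-1}\to(1-h)/v$. Letting $u\downarrow0$, the variance tends to
$$\frac{\sigma^2(1-h)}\alpha=\frac{\sigma^2}b\Big(1-\frac{\rho_2h}\alpha\Big).$$
Since $L(\hat\beta^{\rm OLS})\to\sigma^2/b$, equation (2.1) follows. ∎
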